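# An Elementary Proof of Anytime-Valid Conformal Risk Control

Claude

*Autonomous unpublished manuscript*

## Abstract

A prediction set that is recalibrated as data accumulate should keep its risk below the target level at every sample size. Hultberg, Zachariah and Ribeiro (2026) showed that an explicit correction to the empirical risk achieves this with high probability. Their proof interpolates the loss across a possible jump at an oracle threshold and then invokes the theory of sub-gamma processes and stitched boundaries. We prove the same theorem from first principles in about a page, with no oracle threshold, martingale theory or imported concentration bound. The proof covers the original constants and shows that one of them can be lowered from 2.42 to 1.5. It also yields the corresponding guarantee under distribution shift.

## 1 Introduction

A prediction set $\mathcal C(X)$ reports which values of an outcome $Y$ are plausible given features $X$. Conformal methods tune its size on $n$ calibration points so that an error criterion, the *risk*, meets a level $\alpha$. Classical guarantees fix $n$ in advance. When calibration data keep arriving, one would like a single event of probability at least $1-\delta$ on which every set in the sequence has risk at most $\alpha$.

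Hultberg et al. (2026, Theorem 4.1) obtain this guarantee for bounded monotone losses, using a closed-form correction of order $\sqrt{n^{-1}\log\log n}$. Their proof has three layers. It first mixes the loss at an oracle threshold with its left limit to produce increments of mean zero. It then identifies the resulting process as sub-Bernoulli and converts it, through two comparison results of Howard et al. (2020), into a sub-gamma process. Finally, it applies the stitching theorem of Howard et al. (2021). The concentration work is thus done in two other papers.

This paper gives a short argument that contains all of that work. It makes three contributions:

1. We replace the oracle threshold by the observation that failure events are nested. Jumps of the risk then need no treatment.
2. We replace the chain of comparisons by the inequality $U(B-U)\ge0$ for $U\in[0,B]$. Integrating twice gives a family of linear bounds, valid for every $\alpha\in(0,B)$.
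3. We parametrize these lines so that the range term is separate from the tuning parameter. Fitting them under the curved boundary reduces to checking $\frac56+\frac35r\le1.44\sqrt r$ at $r=1$ and $r=2$. This also improves the constant in the range term.

## 2 Problem Formulation

The setting is that of Hultberg et al. (2026). The calibration points $(X_1,Y_1),(X_2,Y_2),\dots$ and the test point $(X,Y)$ are i.i.d. with law $P$, and $\mathcal D_n$ denotes the first $n$ calibration points.

### 2.1 Risk of a Prediction Set

The candidate sets $\mathcal C_\lambda$ are indexed by a threshold $\lambda\in\Lambda\subseteq[-\infty,\infty]$. The loss $\ell(\mathcal C_\lambda(x),y)$ lies in $[0,B]$ and is non-increasing and right-continuous in $\lambda$. Write

$$
L_i(\lambda)=\ell(\mathcal C_\lambda(X_i),Y_i),\qquad R_n(\lambda)=\frac1n\sum_{i=1}^nL_i(\lambda),\qquad R(\lambda)=\mathbb E[L_1(\lambda)].
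$$

The population risk $R$ may be discontinuous. We fix a level $\alpha\in(0,B)$ and assume that some threshold $\lambda_{\max}$ has loss at most $\alpha$ at every $(x,y)$.

### 2.2 Conformal Risk Control

Given correction terms $\gamma_n$, the selected threshold is

$$
\lambda_n=\inf\{\lambda\in\Lambda:\ R_n(\lambda)\le\alpha-\gamma_n\}, \tag{1}
$$

with $\lambda_n=\lambda_{\max}$ if the set is empty. For the procedure to be defined, the infimum is understood to belong to $\Lambda$.

Call $\lambda$ *feasible at time $n$* if it satisfies the constraint in (1), and *unsafe* if $R(\lambda)>\alpha$. By right-continuity, $\lambda_n$ is either feasible at time $n$ or equal to $\lambda_{\max}$.

### 2.3 Risk Control with Anytime Validity

Since the test point is independent of $\mathcal D_n$, the conditional risk $\mathbb E[\ell(\mathcal C_{\lambda_n}(X),Y)\mid\mathcal D_n]$ equals $R(\lambda_n)$.

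**Definition 2.1.** For $\delta\in(0,1)$, the sets $\{\mathcal C_{\lambda_n}\}$ achieve *anytime-valid risk control* if

$$
\mathbb P\big(\forall n\in\mathbb N:\ R(\lambda_n)\le\alpha\big)\ge1-\delta. \tag{2}
$$

## 3 Related Work

**Conformal prediction and risk control.** At a fixed sample size, Vovk (2012) studied coverage conditional on the calibration data. For general monotone losses, Bates et al. (2021) obtained control with high probability and Angelopoulos et al. (2024) obtained control in expectation. The principle that monotonicity reduces calibration to concentration at a single threshold appears in Bates et al., who apply it at the oracle threshold of a continuous risk.

**Anytime-valid concentration bounds.** A union bound over geometrically growing blocks of time goes back to Darling and Robbins (1967). Howard et al. (2021) use one linear boundary per block, and Howard and Ramdas (2022) apply this to quantiles. We keep that device. Our Lemma A.1 is Lundberg's inequality, a special case of the inequality of Ville (1939), and its inductive proof is standard in actuarial texts (Kaas et al., 2008, Chapter 4).

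Our Lemma B.1 is also a known inequality, as a sharper form follows from Howard et al. (2020). We derive it directly by taking the usual proof of Hoeffding's lemma (Boucheron et al., 2013, Lemma 2.2) and bounding the tilted variance with the quadratic used by Bhatia and Davis (2000).

**Sequential conformal prediction and risk control.** Xu et al. (2024) obtain (2) from Ville's inequality at the oracle threshold. Their argument is short, but it concerns thresholds defined through betting processes and does not give the explicit correction below. Scharfstein and Kuchibhotla (2026) treat miscoverage, using either quantile confidence sequences or a union bound over all sample sizes. The closest work is Hultberg et al. (2026). Both theorems below are theirs, apart from the smaller constant in Theorem 4.1.

## 4 Main Results

This section states the guarantees and outlines the argument. The complete proofs are in Appendices A and B.

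### 4.1 Anytime-Valid Conformal Risk Control

**Intuition.** The procedure fails only if an unsafe threshold is feasible at some time. The events "$\lambda$ is feasible at some time" increase with $\lambda$, so it is enough to bound each one separately. For a fixed unsafe $\lambda$, we scale the losses down until their mean is $\alpha$, which only makes feasibility easier. Feasibility then forces a centered random walk to reach the curve $n\gamma_n$. On each dyadic block of time there is a straight line below this curve that the walk is unlikely ever to reach.

Set

$$
\sigma^2=\alpha(B-\alpha),\qquad c=\max\{(2\alpha-B)/3,\,0\},
$$

and, for $m>0$, define

$$
\begin{aligned}
h_{m,\delta}(v)&=2\log\Big(\log_2\frac{\max\{v,m\}}{m}+1\Big)+\log\frac{\pi^2}{6\delta},\\
f_{c,m,\delta}(v)&=1.44\sqrt{v\,h_{m,\delta}(v)}+K\,c\,h_{m,\delta}(v).
\end{aligned}
$$

**Theorem 4.1.** *In the setting of Section 2, fix $\delta\in(0,1)$ and $K\ge3/2$. Let*

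$$
m^*=\min\{n\in\mathbb N:\ f_{c,\sigma^2n,\delta}(\sigma^2n)/n\le\alpha\},\qquad
\gamma_n=f_{c,\sigma^2m^*,\delta}(\sigma^2n)/n.
$$

*Then the thresholds (1) satisfy (2).*

The choice $K=2.42$ is Theorem 4.1 of Hultberg et al. (2026). Their miscoverage guarantee is the case $B=1$.

**Remark 4.2.** Taking $K=3/2$ reduces the range term when $\alpha>B/2$. For $\alpha\le B/2$ that term vanishes and the value of $K$ is immaterial.

**Remark 4.3.** A running minimum of the thresholds equals one of $\lambda_1,\dots,\lambda_n$, so it satisfies (2) as well.

### 4.2 Anytime-Valid Risk Control under Distribution Shift

Suppose now that the test point has law $P^*\ll P$, with known density $\omega=\mathrm dP^*/\mathrm dP$. Write $\omega_i=\omega(X_i,Y_i)$ and $W_n=\sum_{i\le n}\omega_i^2$, and let

$$
R_n^\omega(\lambda)=\frac1n\sum_{i=1}^n\omega_iL_i(\lambda),\qquad R^*(\lambda)=\mathbb E_{P^*}[\ell(\mathcal C_\lambda(X),Y)].
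$$

The same lines and nested events give the weighted guarantee of Hultberg et al.

**Theorem 4.4.** *Fix $m>0$ and $\delta\in(0,1)$. Select $\lambda_n$ by (1), with $R_n^\omega$ in place of $R_n$ and*

$$
\gamma_n=B\Big(1-\frac1n\sum_{i=1}^n\omega_i\Big)+\frac{f_{0,m,\delta}(\max\{B^2W_n,m\})}{n}.
$$

*Then $\mathbb P(\forall n:\ R^*(\lambda_n)\le\alpha)\ge1-\delta$.*

## 5 Conclusion

Anytime-valid conformal risk control, with its explicit constants, follows from a one-step induction, a quadratic inequality for bounded losses and a union bound. Working with unsafe thresholds lets a single argument cover continuous and discontinuous risks. We have addressed validity only. The tightness and rate-optimality propositions of Hultberg et al. (2026) are separate results and are not reproved here.

## Appendix A. Background: A Ruin Inequality

**Lemma A.1 (Lundberg).** *Let $T_1,T_2,\dots$ be i.i.d. with $\mathbb E[e^{T_1}]\le1$. For every $h>0$,*

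$$
\mathbb P(\exists n:\ T_1+\dots+T_n\ge h)\le e^{-h}.
$$

*Proof.* Let $p_N(h)$ be the probability that $T_1+\dots+T_n\ge h$ for some $0\le n\le N$. We show by induction on $N$ that $p_N(h)\le e^{-h}$ for all real $h$. This is trivial for $h\le0$. For $h>0$ we have $p_0(h)=0$, and conditioning on $T_1$ gives

$$
p_{N+1}(h)=\mathbb E[p_N(h-T_1)]\le e^{-h}\,\mathbb E[e^{T_1}]\le e^{-h}.
$$

Now let $N\to\infty$. ∎

## Appendix B. Derivations

We first bound the probability of reaching a straight line.

**Lemma B.1.** *Let $U_1,U_2,\dots$ be i.i.d. in $[0,B]$ with mean $\alpha$, and let $S_n=\sum_{i\le n}(\alpha-U_i)$. For all $u,h>0$,*

$$
\mathbb P\Big(\exists n:\ S_n\ge uh+\frac{\sigma^2n}{2u}+\frac32ch\Big)\le e^{-h}.
$$

*Proof.* Put $Z=\alpha-U_1$ and $\psi(t)=\log\mathbb E[e^{tZ}]$. The function $\psi$ is smooth and convex with $\psi(0)=\psi'(0)=0$, so $\psi'\ge0$ on $[0,\infty)$. The inequality $U_1(B-U_1)\ge0$ reads $Z^2\le\sigma^2+(2\alpha-B)Z$. Hence, for $t\ge0$,

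$$
\psi''(t)\le\frac{\mathbb E[Z^2e^{tZ}]}{\mathbb E[e^{tZ}]}\le\sigma^2+(2\alpha-B)\psi'(t)\le\sigma^2+3c\,\psi'(t).
$$

Integrating twice, and using $\int_0^t\psi\le t\psi(t)/2$ by convexity, we obtain

$$
\big(1-\tfrac32ct\big)\psi(t)\le\tfrac12\sigma^2t^2.
$$

Take $t=1/(u+\frac32c)$. Then $1-\frac32ct=ut$, so $\psi(t)\le t\sigma^2/(2u)$. Lemma A.1 therefore applies to $T_i=t\big(\alpha-U_i-\sigma^2/(2u)\big)$ and gives the claim. ∎

**Proof of Theorem 4.1.** Let $m=\sigma^2m^*$, and let $A_\lambda$ be the event that $\lambda$ is feasible at some time.

*Step 1: one line per block.* For $k\ge0$, set

$$
v_k=2^km,\qquad h_k=h_{m,\delta}(v_k)=\log\frac{\pi^2(k+1)^2}{6\delta},\qquad u_k=\frac56\sqrt{v_k/h_k}.
$$

Then $\sum_{k\ge0}e^{-h_k}=\delta$. For $v=rv_k$ with $1\le r\le2$, we have $h_k\le h_{m,\delta}(v)$ and

$$
u_kh_k+\frac{v}{2u_k}=\Big(\frac56+\frac35r\Big)\sqrt{v_kh_k}\le1.44\sqrt{v\,h_k}. \tag{3}
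$$

Indeed, by concavity of $\sqrt r$ it suffices to check $r=1$ and $r=2$, where $\frac{43}{30}<1.44$ and $\frac{61}{30}<2.034<1.44\sqrt2$.

*Step 2: one unsafe threshold.* Fix $\lambda$ with $R(\lambda)>\alpha$, and let $U_i=\alpha L_i(\lambda)/R(\lambda)$. These variables are i.i.d. with mean $\alpha$, and $0\le U_i\le L_i(\lambda)\le B$. Apply Lemma B.1 to every pair $(u_k,h_k)$ and take a union bound. For $n\ge m^*$, use (3) at $v=\sigma^2n$ with $k=\lfloor\log_2(n/m^*)\rfloor$. With probability at least $1-\delta$, this gives

$$
n\big(\alpha-R_n(\lambda)\big)\le S_n<1.44\sqrt{\sigma^2n\,h_k}+\tfrac32ch_k\le n\gamma_n\qquad\text{for all }n\ge m^*,
$$

so $\lambda$ is infeasible at all these times. For $n<m^*$, we have $h_{m,\delta}(\sigma^2n)=h_{\sigma^2n,\delta}(\sigma^2n)$. Minimality of $m^*$ then gives $\gamma_n>\alpha$, and no threshold is feasible. Thus $\mathbb P(A_\lambda)\le\delta$.

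*Step 3: all unsafe thresholds.* If no threshold is unsafe, there is nothing to prove. Otherwise choose unsafe thresholds $\lambda^{(1)}\le\lambda^{(2)}\le\cdots$ such that every unsafe threshold is at most one of them. Such a sequence exists: repeat the largest unsafe threshold if there is one, and otherwise increase to the supremum. Since each $R_n$ is non-increasing, the events $A_\lambda$ increase with $\lambda$. Therefore

$$
\mathbb P\Big(\bigcup_{\lambda\text{ unsafe}}A_\lambda\Big)=\lim_{j\to\infty}\mathbb P\big(A_{\lambda^{(j)}}\big)\le\delta.
$$

Outside this union, no unsafe threshold is ever feasible. Each $\lambda_n$ is feasible or equals $\lambda_{\max}$, so $R(\lambda_n)\le\alpha$ for all $n$. ∎

**Proof of Theorem 4.4.** Define feasibility through $R_n^\omega$ and safety through $R^*$. Step 1, with the given $m$, and Step 3 are unchanged. For Step 2 we use the same one-step estimate as Hultberg et al. (2026).

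Fix $\lambda$ with $R^*(\lambda)>\alpha$. Put $\mu=B-\alpha$ and $\xi_i=\omega_i(B-L_i(\lambda))$, so that $0\le\xi_i\le B\omega_i$ and $\mathbb E[\xi_i]=B-R^*(\lambda)<\mu$. Integrating $1-x\le1/(1+x)$ shows that $e^{x-x^2/2}\le1+x$ for $x\ge0$. Hence, for $u>0$, the variables

$$
T_i=\frac{\xi_i-\mu}{u}-\frac{B^2\omega_i^2}{2u^2}
\qquad\text{satisfy}\qquad
\mathbb E[e^{T_i}]\le e^{-\mu/u}\,\mathbb E[1+\xi_i/u]\le1.
$$

By Lemma A.1 and a union bound, with probability at least $1-\delta$,

$$
\sum_{i=1}^n(\xi_i-\mu)<u_kh_k+\frac{B^2W_n}{2u_k}\qquad\text{for all }n\text{ and }k.
$$

Given $n$, let $v=\max\{B^2W_n,m\}$ and $k=\lfloor\log_2(v/m)\rfloor$. By (3), the right side is at most $f_{0,m,\delta}(v)$. The left side equals

$$
n\big(\alpha-R_n^\omega(\lambda)\big)-B\Big(n-\sum_{i=1}^n\omega_i\Big).
$$

Thus $R_n^\omega(\lambda)>\alpha-\gamma_n$ for all $n$ on this event, so $\mathbb P(A_\lambda)\le\delta$. Step 3 completes the proof. ∎
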